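# Dynamic Regret When the Best Prediction Changes Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with untrusted decision predictions, expert aggregation competes with the predictor that is best over the whole horizon. We ask whether a learner can compete with the prediction that is best in each round. The learner receives $N$ predictions per round, and the error $\hat E_T$ counts only the one closest to the current minimizer, whose index may change arbitrarily. For $G$-Lipschitz losses, diameter $D$ and minimizer path length $P_T$, we show that the optimal horizon-free and dimension-free dynamic regret in Euclidean space is

$$\Theta\Big(G(D+P_T)\log N+G\sqrt{(D+P_T)\hat E_T}\Big).$$

Over general norms, the second term becomes $G\hat E_T$. Neither bound depends on the number of switches, and the algorithms need no knowledge of $T$, $P_T$ or $\hat E_T$. The best horizon-free coefficient we can obtain from earlier work is $O(N^2)$. The main tool is a small-loss bound for experts that move arbitrarily in a metric space, which we prove using a nonlinear effective resistance of their shortest-path tree.

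## 1 Introduction

Dynamic regret compares an online learner with the minimizers $x_t^*$ of the individual losses. Without side information, the standard rate is $R^*=G\sqrt{T(D^2+2DP_T)}$ (Zinkevich, 2003; L. Zhang et al., 2018). In *Dynamic Regret with Untrusted Decision Predictions via Heterogeneous Expert Aggregation*, W. Zhang gives the learner a prediction of $x_t^*$. Aggregating it with gradient methods through a small-loss algorithm then yields nearly the better of $R^*$ and $G$ times the cumulative prediction error.

That paper observes that the best expert may vary from round to round, and explains why its own guarantee needs only one fixed expert. It also normalizes losses by the per-round best value in the pool. This suggests treating the per-round best expert as the benchmark itself. With $N$ predictors, can we replace

$$\min_k\sum_{t=1}^T\|\tilde x_t^{(k)}-x_t^*\|\qquad\text{by}\qquad \hat E_T=\sum_{t=1}^T\min_k\|\tilde x_t^{(k)}-x_t^*\|\;?$$

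The second quantity is small whenever each list contains one good candidate. It remains meaningful when the candidates have no lasting identity, as with samples from a generative model.

For abstract experts, this exchange of sum and minimum is impossible. Decision predictions have more structure, because the good candidates lie near a path of length $P_T$. The difficulty is that the other candidates can branch off this path at every distance scale and in every round. Giving each newcomer a fixed small weight incurs a cost that grows with $T$. Algorithms for metrical task systems avoid that cost, but lose a factor $N^2$, which is optimal in their model (Antoniadis et al., 2023).

We show that for dynamic regret the right factor is $\log N$, and that it multiplies only $D+P_T$. Table 1 compares the guarantees.

**Table 1:** Dynamic regret with $N$ predictions per round, up to constants. Here $Q=D+P_T$, and $\bar E_T^{(k)}$ is the cumulative error of predictor $k$.

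| Method | Norm | Unlimited switching | Guarantee |
|---|---|---|---|
| W. Zhang, with $N$ predictors in the pool | Euclidean | No | $\min\{R^*,G\min_k\bar E_T^{(k)}\}+GD\log(N+\log T)$ |
| Via Antoniadis et al. (2023) | Any | Yes | $N^2G(Q+\hat E_T)$ |
| Variant II | Any | Yes | $GQ\log N+G\hat E_T$ |
| Variant III | Euclidean | Yes | $GQ\log N+G\sqrt{Q\hat E_T}$ |

The paper makes three contributions.

- **Aggregation of moving experts.** For Lipschitz losses on arbitrarily changing $N$-point subsets of a metric space, we compete with every sequence of selections. The bound is $1+\varepsilon$ times its loss plus $O(\varepsilon^{-2}\log N)$ times its length (Theorem 2).
- **Regret against the per-round best prediction.** We obtain the last two rows of Table 1 (Theorems 4 and 5). Variant III also retains the first row, up to a constant factor.
- **Matching lower bounds.** Both rates are optimal among bounds that do not depend on the horizon or the dimension (Theorem 6).

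## 2 Related Work

### 2.1 Dynamic Regret

Zinkevich (2003) introduced path-length bounds, and L. Zhang et al. (2018) attained $O(R^*)$ without knowing $P_T$. Jacobsen & Cutkosky (2022) replaced $DT$ by the sum of the comparator norms, up to logarithms, and Z. Zhang et al. (2023) refined this further. Their bounds correspond to a single constant prediction, and the square-root term of Variant III has the same form. What we show about that term is that an arbitrary changing list introduces no dependence on $N$ into it. Assos et al. (2026) study comparators that switch a bounded number of times among a few fixed points. Our comparators may take a new value in every round.

### 2.2 Online Algorithms with Multiple Predictions

Anand et al. (2022) compete with the best dynamic combination of predictions in online covering. The closest result to ours is due to Antoniadis et al. (2023), who prove that the corresponding ratio for metrical task systems is $\Theta(N^2)$, using Bubeck et al. (2022, 2023). One can play the mean of their algorithm's previous state and use the Lipschitz property to pay for the delay. This gives the second row of Table 1. Their lower bound does not apply here, since our learner pays no movement cost. On a fixed $n$-point metric known in advance, polylogarithmic ratios are available (Ebrahimnejad & Lee, 2022), but our lists may visit $NT$ points that are revealed online.

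### 2.3 Tracking Experts and Potentials on Trees

Tracking bounds charge for each switch between experts (Herbster & Warmuth, 1998; Blum & Burch, 2000). Gofer et al. (2013) and Mourtada & Maillard (2017) allow the pool to branch or grow, at a cost that depends on how many experts are created.

We borrow two ideas from competitive analysis. Passing to the shortest-path tree is standard in layered graph traversal (Fiat et al., 1998; Bubeck et al., 2022). Potentials with a logarithmic exponent go back at least to Bartal et al. (1997), and Cosson & Massoulié (2026) use a closely related power potential on an evolving tree, with an electrical analysis, for collective exploration. The new step here is Lemma 2, which bounds a Lipschitz loss suffered without lookahead by the increase in resistance, for arbitrary edge lengths and depth.

## 3 Problem Setup

In round $t$, the learner sees predictions $\tilde x_t^{(1)},\dots,\tilde x_t^{(N)}\in\mathcal K$, where $N\ge2$. We write $S_t$ for the set they form. The learner then plays $x_t\in\mathcal K$ and suffers $f_t(x_t)$, after which it may query $f_t$. Section 4.3 lists the queries that each variant uses.

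### 3.1 Assumptions

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is nonempty, convex and compact, with diameter at most $D>0$ in a norm $\|\cdot\|$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal K$, where $G>0$.

The learner knows $D$ and $G$. Nothing is assumed about the predictions. We fix an arbitrary point $o\in\mathcal K$.

### 3.2 Performance Measure

Let $f_t^*=\min_{\mathcal K}f_t$ and $\mathrm{DReg}_T=\sum_{t=1}^T(f_t(x_t)-f_t^*)$. Given minimizers $x_t^*$, define

$$P_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|,\qquad \hat E_T=\sum_{t\le T}\operatorname{dist}(x_t^*,S_t),\qquad \bar E_T^{(k)}=\sum_{t\le T}\|\tilde x_t^{(k)}-x_t^*\|,$$

and put $Q=D+P_T$. Our upper bounds hold simultaneously for every choice of minimizers.

If the learner could identify $x_t^*$ after round $t$, replaying it would give regret at most $GQ$. In general it cannot, because it makes few queries or because the minimizer is not unique.

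## 4 Algorithms

### 4.1 Base Experts

Given a block length $B$, let $I_j=((j-1)B,jB]\cap[T]$. The *seeds* of block $j$ are

$$A_1=\{o\},\qquad A_j=\bigcup_{s\in I_{j-1}}S_s\quad(j\ge2).$$

There are at most $BN$ of them. Each seed $b\in A_j$ defines two experts on $I_j$.

**Stationary expert.** This expert plays $b$ throughout the block.

**Polyak expert (Euclidean norm).** This expert starts at $b$ and uses the step of Polyak (1969),

$$z_{t+1}=\Pi_{\mathcal K}\Big(z_t-\frac{f_t(z_t)-f_t^*}{G^2}\,g_t\Big),\qquad g_t\in\partial f_t(z_t),\quad\|g_t\|\le G.$$

### 4.2 Meta-Algorithm

The meta-algorithm works in any pseudometric space $(X,\rho)$ with a starting point $u_0$. In round $t$ it receives a nonempty pool $V_t\subset X$ of at most $n$ points, where $n\ge2$. It chooses a distribution $p_t$ on $V_t$, and then observes a $1$-Lipschitz loss $\ell_t:V_t\to[0,\infty)$. For $\varepsilon\in(0,1]$, set

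$$\eta=\frac\varepsilon8,\qquad \kappa=\frac{\log_2n}{\eta},\qquad \gamma=\frac1\kappa,\qquad \Lambda=\frac{3\kappa}{\eta}=\frac{192\log_2n}{\varepsilon^2}.\tag{1}$$

Let $\mathcal T$ be a rooted tree in which the edge above node $v$ has length $a_v\ge0$. For a distribution $\mu$ on the leaves, let $\mu(v)$ be the mass in the subtree of $v$. The *energy* of $\mu$ and the *resistance* of $\mathcal T$ are

$$\mathcal E(\mu)=\sum_{v\ne\text{root}}a_v\,\mu(v)^{1+\gamma},\qquad \Phi(\mathcal T)=\min_\mu\mathcal E(\mu).$$

---

**Algorithm 1** Resistance Aggregation

Start with the root $u_0$, and set $V_0=\{u_0\}$ and $w_0(u_0)=0$. For $t=1,2,\dots$:

1. For each $y\in V_t$, choose $y'\in V_{t-1}$ minimizing $w_{t-1}(y')+\Lambda\rho(y',y)$. Attach a new node $y$ below $y'$ by an edge of length $\Lambda\rho(y',y)$.
2. Delete every old node that has no new node below it. Call the resulting tree $\mathcal T_t$.
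3. Take any energy minimizer $\mu_t$ on $\mathcal T_t$, and output $p_t(y)\propto\mu_t(y)^{1+\gamma}$.
4. Observe $\ell_t$ and lengthen the edge above each leaf $y$ by $\ell_t(y)$. Call this tree $\mathcal T_t^+$, and let $w_t(y)$ be the length of its path from the root to $y$.

---

Step 3 has a closed form. Put $R_y=0$ at the leaves and $R_v=\big(\sum_c(a_c+R_c)^{-\kappa}\big)^{-1/\kappa}$ elsewhere, where $c$ ranges over the children of $v$. The mass at $v$ splits in proportion to $(a_c+R_c)^{-\kappa}$. If some $a_c+R_c$ is zero, then $R_v=0$ and one such child takes all the mass. Merging consecutive edges along unbranched paths leaves $O(n)$ nodes, so a round takes $O(n^2)$ distance computations and arithmetic operations.

### 4.3 The Complete Framework

In each application, a pool element $y\in V_t$ carries a decision $z_t(y)\in\mathcal K$, and

$$\|z_t(y)-z_t(y')\|\le\rho(y,y')\qquad\text{for }y,y'\in V_t.\tag{2}$$

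We play $x_t=\sum_yp_t(y)z_t(y)$. Algorithm 1 receives the loss $\ell_t(y)=(f_t(z_t(y))-m_t)/G$, where $m_t=\min_{y\in V_t}f_t(z_t(y))$. This loss is nonnegative, and it is $1$-Lipschitz by (2).

**Variant I (Current list).** Take $X=\mathcal K$ with the norm distance, $u_0=o$, $V_t=S_t$, $z_t(y)=y$ and $n=N$. This variant uses $N$ function values per round and no gradients.

**Variant II (Stationary experts).** Use the same space, with $V_t=A_j$ for $t\in I_j$ and $n=BN$. Let $B$ be the least positive integer with $B\ge384\,\varepsilon^{-3}\log_2(BN)$, so that $B=O(\varepsilon^{-3}\log(N/\varepsilon))$. This variant uses at most $BN$ function values per round.

**Variant III (Polyak experts).** For each $i\ge0$, a learner $\mathcal A_i$ aggregates the Polyak experts with $B=4^i$, $n=BN$ and $\varepsilon=1$. In round $t\in I_j$, the expert with seed $b$ is represented by the triple $(j,b,h)$, where $h=\max_{s\in I_j,\,s\le t}\|z_s-b\|$. We set $u_0=(1,o,0)$ and

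$$\rho\big((j,b,h),(j',b',h')\big)=\begin{cases}|h-h'|&\text{if }(j,b)=(j',b'),\\ h+\|b-b'\|+h'&\text{otherwise.}\end{cases}$$

This is the pseudometric obtained by attaching to $\mathcal K$ a separate ray at $b$ for each pair $(j,b)$. It satisfies (2), and it charges an expert only for its largest excursion from its seed.

We combine the learners $\mathcal A_i$ and the $N$ predictors by Hedge (Freund & Schapire, 1997), with learning rate $1$ and losses $(f_t-f_t^*)/(GD)$. The prior weight is $2^{-i-2}$ for $\mathcal A_i$ and $1/(2N)$ for each predictor. All $\mathcal A_i$ with $4^i\ge t$ coincide through round $t$, so the mixture is finite. Round $t$ uses $f_t^*$ and $O(Nt)$ values and subgradients.

## 5 Main Results

### 5.1 Key Lemmas

The first lemma shows that replacing the pool never lowers the resistance, and that the resistance never exceeds the cost of any selection sequence.

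**Lemma 1.** *With $\Phi(\mathcal T_0^+)=0$, we have $\Phi(\mathcal T_t)\ge\Phi(\mathcal T_{t-1}^+)$ for all $t\ge1$. Moreover, for every sequence $u_t\in V_t$,*

$$\Phi(\mathcal T_T^+)\le\sum_{t=1}^T\big[\ell_t(u_t)+\Lambda\rho(u_{t-1},u_t)\big].$$

See Appendix A.1 for the proof. The second lemma is the central estimate. We write $\operatorname{len}(v,v')$ for the length of the tree path between two nodes.

**Lemma 2 (Loss increases resistance).** *Let $\mathcal T$ be a rooted tree with at least one edge and at most $n$ leaves. Let $\ell\ge0$ satisfy $|\ell(y)-\ell(y')|\le\operatorname{len}(y,y')/\Lambda$ for all leaves $y,y'$. Form $\mathcal T^+$ by lengthening the edge above each leaf $y$ by $\ell(y)$. If $\mu$ minimizes the energy on $\mathcal T$ and $p(y)\propto\mu(y)^{1+\gamma}$, then*

$$\langle p,\ell\rangle\le(1+\varepsilon)\big(\Phi(\mathcal T^+)-\Phi(\mathcal T)\big).$$

See Appendix A.2 for the proof. The third lemma finds a good seed in each block.

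**Lemma 3 (Good seeds).** *For every $B$, there are seeds $b_j\in A_j$ such that the numbers*

$$r_j=\|b_j-x^*_{\min I_j}\|+\sum_{t,\,t+1\in I_j}\|x_{t+1}^*-x_t^*\|$$

*satisfy*

$$\sum_jr_j\le2Q+\frac{\hat E_T}B,\qquad \sum_{j\ge2}\|b_j-b_{j-1}\|\le Q+\frac{2\hat E_T}B.$$

See Appendix A.3 for the proof.

### 5.2 Individual Expert Bounds

The following bounds are standard, and we record them in the form needed later.

**Theorem 1.** *On $I_j$, the stationary expert with seed $b_j$ has regret at most $GBr_j$. In the Euclidean norm, the Polyak expert with this seed stays within distance $2r_j$ of $b_j$ and has regret at most $G\sqrt{2|I_j|\,r_j\min\{r_j,D\}}$.*

See Appendix B.1 for the proof.

### 5.3 Combined Guarantees

**Theorem 2 (Moving experts).** *In any pseudometric space, for every $T$ and every sequence $u_t\in V_t$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\langle p_t,\ell_t\rangle\le(1+\varepsilon)\Big[\sum_{t=1}^T\ell_t(u_t)+\frac{192\log_2n}{\varepsilon^2}\sum_{t=1}^T\rho(u_{t-1},u_t)\Big].$$

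*Consequently, under (2),*

$$\mathrm{DReg}_T\le(1+\varepsilon)\Big[\sum_{t=1}^T\big(f_t(z_t(u_t))-f_t^*\big)+G\Lambda\sum_{t=1}^T\rho(u_{t-1},u_t)\Big].\tag{3}$$

See Appendix B.2 for the proof. The first statement uses no convexity, so sampling from $p_t$ gives the same bound in expectation for nonconvex Lipschitz losses. It depends on the largest pool size, and not on the total number of points seen or on their distance scales.

**Theorem 3 (Variant I).** *If $x_t^*\in S_t$ for every $t$, then Variant I with $\varepsilon=1$ satisfies*

$$\mathrm{DReg}_T\le384\,G(D+P_T)\log_2N.$$

**Theorem 4 (Variant II).** *In every norm and for arbitrary predictions, Variant II satisfies*

$$\mathrm{DReg}_T\le(1+\varepsilon)^2G\hat E_T+O\big(\varepsilon^{-3}\log(N/\varepsilon)\big)\,G(D+P_T).$$

Appendix B.3 proves both theorems. A learner that is told the best prediction before each round and follows it has the guarantee $G\hat E_T$. Theorem 4 approaches this leading constant without that information.

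**Theorem 5 (Variant III).** *In the Euclidean norm, for an absolute constant $C$, Variant III satisfies*

$$\mathrm{DReg}_T\le C\min\Big\{G(D+P_T)\log N+G\sqrt{(D+P_T)\hat E_T},\ \ R^*,\ \ G\min_k\bar E_T^{(k)}+GD\log N\Big\}.$$

See Appendix B.4 for the proof.

## 6 Lower Bounds

The lower bounds allow the learner to randomize, to know all parameters, and to see the whole of $f_t$ after each round.

**Theorem 6.** *Fix $N\ge2$, $D,G>0$ and $P,E\ge0$. In each case below, there are a domain, a horizon and a distribution over instances with $P_T\le P$ and $\hat E_T\le E$ on which every learner has expected regret at least the stated amount.*

*(a) In the Euclidean norm, even with $\hat E_T=0$: $\ \frac1{12}G(D+P)\ln N$.*

*(b) In the Euclidean norm, if $E\ge D+P$: $\ \frac14G\sqrt{(D+P)E}$.*

*(c) In the $\ell_\infty$ norm, even with $P_T=0$: $\ G(E-D/2)$.*

See Appendix B.5 for the proof. When $E<D+P$, part (a) dominates both error terms up to a constant. Theorems 4–6 therefore give the following characterization.

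**Corollary 1.** *Under the budgets $P_T\le P$ and $\hat E_T\le E$, the supremum of the minimax dynamic regret over all horizons, dimensions and Euclidean domains of diameter at most $D$ is*

$$\Theta\big(G(D+P)\log N+G\sqrt{(D+P)E}\big).$$

*If the supremum also ranges over norms, it is $\Theta\big(G(D+P)\log N+GE\big)$. All implied constants are absolute.*

**Remark 1.** The two benchmarks already differ for $N=2$. Draw $u$ uniformly from $\{\pm D/(2\sqrt T)\}^T$, and let $f_t(x)=G|x(t)-u(t)|$ on the cube with these vertices. Let the two predictors take turns reporting $u$, with the other reporting $0$. A method that ignores predictions has expected regret at least $GD\sqrt T/2$. Following the predictors with at most $T/2$ switches also costs $\Omega(GD\sqrt T)$. Since $P_T=\hat E_T=0$, Theorem 3 gives $O(GD)$.

## 7 Conclusion

A learner can compete with the best prediction of every round at an additive cost of $\Theta(G(D+P_T)\log N)$, however often the identity of that prediction changes. The proof rests on a resistance that never falls when the candidates change and that rises by almost the learner's loss in each round.

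The results have some limits. We have not optimized the constants or run experiments. Optimality is among bounds free of $T$ and $d$, and smaller regret may be possible for a given short horizon or low dimension. Variant III needs the minimum value of each loss and a growing pool, whereas Variants I and II need neither. We also do not know whether the factor $\varepsilon^{-2}$ in Theorem 2 can be reduced to $\varepsilon^{-1}$.

# A Proofs of Lemmas

## A.1 Proof of Lemma 1

Take a distribution on the leaves of $\mathcal T_t$, and move the mass of each leaf to its parent. This gives a distribution on the leaves of $\mathcal T_{t-1}^+$. Surviving old edges carry the same mass in both trees, deleted edges carry none, and new edges contribute nonnegative energy. Hence $\Phi(\mathcal T_t)\ge\Phi(\mathcal T_{t-1}^+)$.

By construction, $w_t(y)=\ell_t(y)+\min_{y'\in V_{t-1}}[w_{t-1}(y')+\Lambda\rho(y',y)]$. Induction gives $w_T(u_T)\le\sum_t[\ell_t(u_t)+\Lambda\rho(u_{t-1},u_t)]$. The point mass at $u_T$ has energy $w_T(u_T)$ in $\mathcal T_T^+$, which proves the second claim. ∎

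## A.2 Proof of Lemma 2

We transport the learner's weights to an optimal distribution for $\mathcal T^+$, and charge the transport cost to the increase in resistance. Throughout, $a_v$, $\operatorname{len}$ and $\mathcal E$ refer to $\mathcal T$, and a superscript $+$ refers to $\mathcal T^+$.

Since $\eta\le1/8$ and $n\ge2$, the parameters (1) satisfy

$$\gamma\le\eta,\qquad n^\gamma=2^\eta\le e^\eta,\qquad n2^{-\kappa}=n^{1-1/\eta}\le2^{1-1/\eta}\le\frac\eta8,\qquad \frac2\Lambda\le\frac\eta4.\tag{4}$$

We also use $1-x\ge e^{-2x}$ for $x\in[0,1/2]$.

**Step 1: the increase in resistance.** Let $\nu$ minimize $\mathcal E^+$. Let

$$\beta(b,a)=b^{1+\gamma}-a^{1+\gamma}-(1+\gamma)a^\gamma(b-a)\ge0$$

be the Bregman divergence of $x^{1+\gamma}$, and define

$$L=\sum_y\nu(y)^{1+\gamma}\ell(y),\qquad W=\sum_{v\ne\text{root}}a_v\,\beta(\nu(v),\mu(v)).$$

Optimality of $\mu$ gives $\langle\nabla\mathcal E(\mu),\nu-\mu\rangle\ge0$. Therefore

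$$\Phi(\mathcal T^+)-\Phi(\mathcal T)=L+\mathcal E(\nu)-\mathcal E(\mu)\ge L+W.\tag{5}$$

**Step 2: a scalar inequality.** We claim that for all $a,b\ge0$,

$$a^{1+\gamma}-(1+\eta)b^{1+\gamma}\le\frac\kappa\eta\,\beta(b,a).\tag{6}$$

This is clear if $b\ge a$. Otherwise, by homogeneity, take $a=1$ and $b<1$. Put $z=1-b^{1+\gamma}$, so that $0<z\le(1+\gamma)(1-b)$. By the AM–GM inequality, the left side of (6) is

$$(1+\eta)z-\eta\le\frac{(1+\eta)^2z^2}{4\eta}\le\frac{(1+\eta)^2(1+\gamma)^2}{4\eta}(1-b)^2.$$

The second derivative of $x^{1+\gamma}$ is at least $\gamma(1+\gamma)$ on $(0,1]$, so $\beta(b,1)\ge\frac12\gamma(1+\gamma)(1-b)^2$. Now (6) follows from $(1+\eta)^2(1+\gamma)\le(9/8)^3\le2$.

**Step 3: heavy leaves are close.** For a node $v$, let $H(v)$ be the set of leaves $y'$ in its subtree with $\nu(y')>2^{-\kappa}\nu(v)$. These leaves have total mass at least $(1-n2^{-\kappa})\nu(v)$. Put $c=e^{5\eta/2}$. The power mean inequality and (4) give

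$$c\sum_{y'\in H(v)}\nu(y')^{1+\gamma}\ge c\,n^{-\gamma}(1-\eta/8)^2\,\nu(v)^{1+\gamma}\ge e^{\eta}\nu(v)^{1+\gamma}\ge(1+\eta)\,\nu(v)^{1+\gamma}.\tag{7}$$

Let $y'\in H(v)$, and let $y$ be any leaf in the subtree of $v$. Since $\nu(y')>0$, moving a little mass from $y'$ to $y$ is feasible, and it cannot reduce $\mathcal E^+$. Compare the two partial derivatives and cancel the edges between the root and $v$. This gives

$$\sum_{u\in(v,y']}a_u^+\nu(u)^\gamma\le\sum_{u\in(v,y]}a_u^+\nu(u)^\gamma,$$

where $(v,y]$ denotes the nodes on the path from $v$ to $y$ other than $v$. On the left, $\nu(u)^\gamma\ge\nu(y')^\gamma\ge\nu(v)^\gamma/2$. On the right, $\nu(u)^\gamma\le\nu(v)^\gamma$. Dividing by $\nu(v)^\gamma>0$ yields

$$\operatorname{len}(v,y')\le\operatorname{len}^+(v,y')\le2\operatorname{len}^+(v,y)\le2\operatorname{len}(v,y)+2\ell(y).\tag{8}$$

**Step 4: the transport plan.** Give each leaf $y$ a supply of $\mu(y)^{1+\gamma}$ and a capacity of $c\,\nu(y)^{1+\gamma}$. Process all nodes, children before parents. At node $v$, take the still unassigned supply from its subtree, and assign as much as possible to the unused capacity of the leaves in $H(v)$. Let $U(v)$ be the amount left over.

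Suppose $U(v)>0$. Then every leaf in $H(v)$ is full. It was filled from within the subtree of $v$, because no proper ancestor of $v$ has yet been processed. The total supply of this subtree is at most $\mu(v)^{1+\gamma}$. By (7), in all cases,

$$U(v)\le\big(\mu(v)^{1+\gamma}-(1+\eta)\nu(v)^{1+\gamma}\big)_+.$$

At the root, $\mu=\nu=1$, so all supply is assigned.

Let $\pi(y,y',v)$ be the amount assigned from $y$ to $y'$ while processing $v$. The supply that passes upward through the edge above a node $u$ is exactly $U(u)$. Thus (6) gives

$$\sum_{y,y',v}\pi(y,y',v)\operatorname{len}(v,y)=\sum_{u\ne\text{root}}a_uU(u)\le\frac\kappa\eta W=\frac\Lambda3W.\tag{9}$$

**Step 5: comparing losses.** Whenever $\pi(y,y',v)>0$, the Lipschitz hypothesis and (8) give

$$\ell(y)\le\ell(y')+\frac{\operatorname{len}(v,y)+\operatorname{len}(v,y')}\Lambda\le\ell(y')+\frac{3\operatorname{len}(v,y)+2\ell(y)}\Lambda.$$

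Multiply by $\pi(y,y',v)$ and sum. Using $\ell\ge0$, the capacities, and (9), we obtain

$$\Big(1-\frac2\Lambda\Big)\sum_y\mu(y)^{1+\gamma}\ell(y)\le cL+W\le c(L+W).$$

Finally, $\sum_y\mu(y)^{1+\gamma}\ge n^{-\gamma}\ge e^{-\eta}$ and $1-2/\Lambda\ge e^{-\eta/2}$. Hence $\langle p,\ell\rangle\le e^{4\eta}(L+W)$. Since $e^{4\eta}=e^{\varepsilon/2}\le1+\varepsilon$, the lemma follows from (5). ∎

## A.3 Proof of Lemma 3

Put $b_1=o$ and $\tau_1=1$. For $j\ge2$, let $\tau_j\in I_{j-1}$ minimize $\operatorname{dist}(x_t^*,S_t)$ over that block, and let $b_j\in S_{\tau_j}$ attain this distance. Write $\delta_j=\|b_j-x^*_{\tau_j}\|$. Then $\delta_1\le D$. Every block before the last has $B$ rounds, so $\sum_{j\ge2}\delta_j\le\hat E_T/B$.

By the triangle inequality,

$$r_j\le\delta_j+\sum_{\tau_j\le t<\max I_j}\|x_{t+1}^*-x_t^*\|.$$

An index $t\in I_i$ appears in this sum only for $j\in\{i,i+1\}$. Thus $\sum_jr_j\le D+\hat E_T/B+2P_T$, which gives the first bound.

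For the second, $\|b_j-b_{j-1}\|\le\delta_j+\delta_{j-1}+\|x^*_{\tau_j}-x^*_{\tau_{j-1}}\|$. The times $\tau_j$ are nondecreasing, so these terms sum to at most $D+2\hat E_T/B+P_T$. ∎

# B Proofs of Theorems

## B.1 Proof of Theorem 1

For $t\in I_j$ we have $\|b_j-x_t^*\|\le r_j$, which gives the bound for the stationary expert.

For the Polyak expert, put $e_t=(f_t(z_t)-f_t^*)/G$, $s_t=\|z_t-x_t^*\|$ and $s_t'=\|z_{t+1}-x_t^*\|$. Convexity gives $\langle g_t,z_t-x_t^*\rangle\ge Ge_t$. Since projection is nonexpansive,

$$(s_t')^2\le s_t^2-2e_t^2+e_t^2=s_t^2-e_t^2.$$

In particular, $s_t'\le s_t$. Also $s_{t+1}\le s_t'+\|x_{t+1}^*-x_t^*\|$. These two facts imply $s_t\le r_j$ on $I_j$ and $\sum_{t\in I_j}(s_t-s_t')\le r_j$. Hence $\|z_t-b_j\|\le s_t+\|x_t^*-b_j\|\le2r_j$, and

$$\sum_{t\in I_j}e_t^2\le\sum_{t\in I_j}(s_t+s_t')(s_t-s_t')\le2\min\{r_j,D\}\,r_j.$$

The Cauchy–Schwarz inequality gives the regret bound. ∎

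## B.2 Proof of Theorem 2

Each edge of $\mathcal T_t$ has length at least $\Lambda$ times the $\rho$-distance between its endpoints. By the triangle inequality, any two leaves satisfy

$$|\ell_t(y)-\ell_t(y')|\le\rho(y,y')\le\operatorname{len}(y,y')/\Lambda.$$

Lemma 2 and the first part of Lemma 1 now give

$$\langle p_t,\ell_t\rangle\le(1+\varepsilon)\big(\Phi(\mathcal T_t^+)-\Phi(\mathcal T_{t-1}^+)\big).$$

Summing over $t$ and applying the second part of Lemma 1 proves the first statement.

For (3), convexity gives $f_t(x_t)-f_t^*\le(m_t-f_t^*)+G\langle p_t,\ell_t\rangle$. Sum over $t$ and apply the first statement. Then use $m_t-f_t^*\ge0$ and the identity $(m_t-f_t^*)+G\ell_t(u_t)=f_t(z_t(u_t))-f_t^*$. ∎

## B.3 Proofs of Theorems 3 and 4

For Theorem 3, apply (3) with $u_t=x_t^*$ and $\varepsilon=1$. This sequence has zero regret, and its length from $o$ is at most $Q$.

For Theorem 4, apply (3) with $u_t=b_j$ for $t\in I_j$. Theorem 1 and Lemma 3 give

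$$\mathrm{DReg}_T\le(1+\varepsilon)G\Big[2BQ+\hat E_T+\Lambda\Big(Q+\frac{2\hat E_T}B\Big)\Big].$$

The choice of $B$ ensures $2\Lambda\le\varepsilon B$. The right side is therefore at most $(1+\varepsilon)^2G\hat E_T+5BGQ$. ∎

## B.4 Proof of Theorem 5

**The top level.** Consider a component $a$ with prior weight $\pi_a$ and normalized losses $c_t(a)\in[0,1]$. Let $\bar c_t$ be the weighted average loss in round $t$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that the final total weight is at most $\exp(-\frac12\sum_t\bar c_t)$. It is also at least $\pi_a\exp(-\sum_tc_t(a))$. By convexity of $f_t$,

$$\mathrm{DReg}_T\le2\,\mathrm{DReg}_T(a)+2GD\ln(1/\pi_a).\tag{10}$$

Predictor $k$ has regret at most $G\bar E_T^{(k)}$, so (10) gives the third bound of the theorem. For $a=\mathcal A_i$, the last term of (10) is at most $4GD\,2^i$.

**The second bound.** Take the least $i$ with $4^i\ge T$, so that $2^i\le2\sqrt T$. Then $\mathcal A_i$ is a single Polyak expert started at $o$, with $r_1\le Q$. By Theorem 1, its regret is at most $G\sqrt{2TDQ}\le\sqrt2R^*$. The last term of (10) is at most $8GD\sqrt T\le8R^*$.

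**The first bound.** Fix $B=4^i$ and write $Z=Q+\hat E_T/B$. Compare $\mathcal A_i$ with the sequence that follows the Polyak expert with seed $b_j$ during $I_j$. By Theorem 1 and Lemma 3, this sequence has regret at most

$$G\sqrt{2B}\sum_jr_j\le3G\sqrt B\,Z.$$

Within block $j$, its coordinate $h$ increases from $0$ to at most $2r_j$. Passing to the next block costs at most $2r_j+\|b_{j+1}-b_j\|$. Its total $\rho$-length is thus at most

$$4\sum_jr_j+\sum_{j\ge2}\|b_j-b_{j-1}\|\le9Z.$$

Inequality (3) with $\varepsilon=1$ yields

$$\mathrm{DReg}_T(\mathcal A_i)\le2G\big(3\sqrt B+1728\log_2(BN)\big)Z.$$

Let $M=\max\{\log_2N,\sqrt{\hat E_T/Q}\}\ge1$, and choose $i$ with $M\le2^i\le2M$. Then $Z\le2Q$, and $\log_2(BN)=2i+\log_2N\le2^i+M\le3M$. Both $\mathrm{DReg}_T(\mathcal A_i)$ and $4GD\,2^i$ are therefore $O(GQM)$. Substituting into (10) proves the first bound. ∎

## B.5 Proof of Theorem 6

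Let $m=1+\lfloor P/D\rfloor$, so that $(D+P)/2\le mD\le D+P$. Parts (a) and (b) use $m$ independent phases, with a fixed minimizer in each. This ensures $P_T\le(m-1)D\le P$.

**(a)** We adapt the coupon-collector argument of Borodin et al. (1992) to convex losses. Let $\mathcal K$ be the probability simplex in $\mathbb R^N$, scaled by $D/\sqrt2$, and let $S_t$ always be its vertex set.

A phase starts with $A=[N]$ and lasts $N-1$ rounds. In each round, a uniformly random index $i$ is removed from $A$. The loss is $G$ times the distance to the face spanned by the remaining vertices. The last surviving vertex minimizes every loss of the phase. Taking it as $x_t^*$ gives $\hat E_T=0$.

Work in the unscaled simplex, and consider a round that begins with the set $A$, of size $s$. Let $x$ be the learner's point, and put $q=\sum_{k\in A}x(k)$. Every point $y$ of the new face has $y(i)=0$ and $\sum_{k\in A}y(k)=1$. Hence $\|x-y\|\ge x(i)$ and $\|x-y\|\ge(1-q)/\sqrt s$. Given the past and $x$, the index $i$ is uniform on $A$. The expected distance is therefore at least

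$$\max\Big\{\frac qs,\ \frac{1-q}{\sqrt s}\Big\}\ge\frac1{2s}.$$

Since $\sum_{s=2}^N\frac1{2s}\ge\frac14\ln N$, the total expected regret is at least

$$\frac{mGD\ln N}{4\sqrt2}\ge\frac{G(D+P)\ln N}{12}.$$

**(b)** We use the standard random-sign construction. Let $d=\lfloor E/(mD)\rfloor\ge1$, $a=D/(2\sqrt d)$ and $\mathcal K=[-a,a]^d$. All predictions are $0$.

Each phase draws a uniform vertex $u$ as its minimizer and lasts $d$ rounds. Its $s$-th loss is $G|x(s)-u(s)|$. The sign of $u(s)$ is independent of the past, so the expected loss is at least $Ga$. The total prediction error is $mdD/2\le E$. Using $d\ge E/(2mD)$, the expected regret is at least

$$mdGa=\tfrac12GmD\sqrt d\ge\tfrac12G\sqrt{mDE/2}\ge\tfrac14G\sqrt{(D+P)E}.$$

**(c)** The claim is trivial if $E<D/2$. Otherwise, use one phase of the construction in (b), in the $\ell_\infty$ norm, with $a=D/2$ and $d=\lfloor2E/D\rfloor$. The prediction error is $dD/2\le E$, and the expected regret is at least $GdD/2\ge G(E-D/2)$. ∎
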